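# Faster Strongly Polynomial Approximation Schemes for Generalized Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, each arc multiplies the flow crossing it by a positive factor. Oldham gave a strongly polynomial algorithm for the generalized shortest paths problem (GSP). His approximation schemes for $k$ commodities and $m$ arcs call it on the order of $km$ times or more.

We show that one GSP computation per commodity suffices for generalized multicommodity maximum flow and concurrent flow, with or without a bound on a nonnegative cost. The remaining work is deterministic and takes $\epsilon^{-2}km^{1+o(1)}\log^{O(1)}(k/\epsilon)$ arithmetic operations, whatever the input numbers are. The factor $\epsilon^{-2}$ disappears when $k=1$. The error $\epsilon$ is relative, and every constraint holds exactly. For lossy networks, the whole scheme is strongly polynomial and almost linear in $km$.

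For arbitrary rational multipliers and positive rational costs, we also approximate the GSP itself in almost-linear time, up to a factor polylogarithmic in the numbers' bit length. This algorithm is randomized and counts a logarithm as one operation. It gives corresponding bounds for all five of Oldham's flow problems.

## 1 Introduction

An arc $a$ of a generalized network has a multiplier $\mu_a>0$, which scales the flow passing through it. Multipliers describe leakage, production yields, and exchange rates. They also compound along paths, so even small input numbers produce flows of exponentially different sizes.

Oldham [Old99] solved the generalized shortest paths problem (GSP) on $n$ vertices and $m$ arcs in $O(mn^2\log m)$ time, matching [HN94]. Using it as the oracle in packing frameworks such as [CM94, GK98], he obtained approximation schemes for five generalized flow problems. Karczmarz [Kar22] later solved the GSP for all sources at once in $\tilde O(S)$ expected time, where $S=mn+n^{3/2}m^{3/4}$. Fleischer and Wayne [FW02] gave faster schemes, particularly for *lossy networks*, where Dijkstra's algorithm solves the GSP. All these packing bounds are at least quadratic in $m$, however fast the oracle is.

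We reduce the number of GSP computations to one per commodity. Time counts arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log(km/\epsilon)$, and $\hat O$ also hides $m^{o(1)}$. For rational input, $B\ge4$ bounds all numerators and denominators. A *GSP computation* finds the optimal value for every source.

**THEOREM 1.1.** *Consider generalized multicommodity maximum flow or concurrent flow with $k$ commodities, finite capacities, arbitrary positive multipliers, and optionally a bound on a nonnegative cost. A deterministic, strongly polynomial reduction finds an exactly feasible solution within a factor $1-\epsilon$ of optimal. It uses one GSP computation per commodity and $\hat O(\epsilon^{-2}km)$ further time. For $k=1$, the further time is $\hat O(m)$.*

The reduction needs only feasible GSP potentials within a polynomial factor of optimal. These can be found quickly.

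**THEOREM 1.2.** *Suppose costs and multipliers are positive rationals, and count a logarithm as one operation. With high probability, in $\hat O(m)(\log\log B)^{O(1)}$ time, one can find the GSP optimum of every source within a factor $1+\epsilon$. For a given source with finite optimum, one also obtains a feasible flow whose cost is within that factor.*

**COROLLARY 1.3.** *The problems of Theorem 1.1 can be approximated in the following times, with $\epsilon^{-2}$ omitted when $k=1$.*

1. *For lossy networks: $\hat O(\epsilon^{-2}km)$, deterministic and strongly polynomial.*
2. *For arbitrary multipliers: $\hat O(\epsilon^{-2}km)+\tilde O(kS)$ expected, and strongly polynomial.*
3. *For rational data: $\hat O(\epsilon^{-2}km)(\log\log B)^{O(1)}$, with high probability, in the model of Theorem 1.2.*

*For feasible minimum-cost problems with rational data and nonnegative costs, an extra factor $O(\log(km/\epsilon)+\log\log B)$ suffices. As in [Old99], the supplies are met exactly, while the capacities and the optimal cost may be exceeded by a factor $1+\epsilon$.*

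| Networks | Source | Time | Method |
|---|---|---|---|
| arbitrary | [Old99] | $\tilde O(\epsilon^{-2}km^2n^2)$ | packing + GSP |
| arbitrary | [Old99, Kar22] | $\tilde O(\epsilon^{-2}kmS)$ | packing + faster GSP |
| arbitrary | this paper | $\hat O(\epsilon^{-2}km)+\tilde O(kS)$ | $k$ GSP computations |
| arbitrary, rational | this paper | $\hat O(\epsilon^{-2}km)(\log\log B)^{O(1)}$ | Theorem 1.2 |
| lossy, $k\le m$ | [FW02] | $\tilde O(\epsilon^{-2}m^2)$ | packing + Dijkstra |
| lossy | this paper | $\hat O(\epsilon^{-2}km)$ | $k$ Dijkstra computations |

*Table 1: Times for generalized multicommodity maximum flow with relative error $\epsilon$. Our bounds also hold for concurrent flow, for which [Old99] states $O(km^2n^2\log m\log\epsilon^{-1})$.*

For one commodity, interior-point methods [DS08, JKLS25] reach $\tilde O(m+n^{1.5})\log^{O(1)}(B/\delta)$ time with additive error $\delta$. With arbitrary multipliers, they also violate conservation by $\delta$. The optimum can be $B^{-\Omega(n)}$, so a relative guarantee can require $\log(1/\delta)=\Omega(n\log B)$. Thus even an almost-linear additive algorithm would not directly give our bounds. The strongly polynomial single-commodity algorithms of [Way02, OV20, DKN+24] have bounds at least quadratic in $m$.

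We do not improve the time for solving the GSP exactly. Nor do we reach the $\epsilon^{-1}$ dependence known for ordinary multicommodity flow [CGS25]. The factor $m^{o(1)}$ in Theorem 1.1 comes only from ordinary minimum-cost flow [BCK+23]. Using the preprint [NL26] instead makes it polylogarithmic, in expected time.

Section 2 defines the problems. In §3, one GSP solution yields coordinates in which the dual problem is well conditioned, although its coefficients may still differ arbitrarily in size. In §4, we minimize convex functions in these coordinates using ordinary flows with short integer data. The GSP algorithm appears in §5 and the approximation schemes in §6.

## 2 Generalized Flow Problems

The graph $G=(V,A)$ may have loops and parallel arcs, and $n=O(m)$. An arc $a$ runs from $v$ to $w$ unless stated otherwise. For $f\ge0$, let

$$\mathrm{net}_v(f)=\sum_{a\text{ leaving }v}f_a-\sum_{a\text{ entering }v}\mu_af_a .$$

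A *relaxed flow* has $\mathrm{net}_v(f)\ge0$ everywhere. It is a *flow* from $s$ if equality holds for $v\ne s$, and its value is then $|f|=\mathrm{net}_s(f)$.

Following [Old99], flow is consumed by *lossy cycles*, whose multipliers have product below one. A sink is modelled by a lossy loop. An *augmented path* is a path from $s$ to a lossy cycle together with that cycle. It carries exactly one flow of each value. The GSP asks for a cheapest flow of value one, without capacities.

Commodity $i$ has its own multipliers, capacities $0<u_{ia}<\infty$, costs $c_{ia}\ge0$, source $s_i$, and supply $d_i>0$. The capacity constraints are $\sum_if_{ia}/u_{ia}\le1$. The *maximum flow problem* maximizes $\sum_i|f_i|$, and the *concurrent flow problem* maximizes $\min_i|f_i|/d_i$. Either may have a cost bound $\sum_{i,a}c_{ia}f_{ia}\le\Gamma$. The *minimum-cost problem* requires $|f_i|=d_i$ and minimizes the cost.

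In the lossy networks of [FW02], multipliers are at most one and value is measured at the sinks. To put them in our form, reverse the arcs, invert the multipliers, rescale capacities and costs, and place a lossy loop of large capacity at each old source. Then only loops have multipliers below one, which is the property we use.

It will suffice to compute relaxed flows, by the following form of flow decomposition (compare [GPT91]).

**LEMMA 2.1.** *Suppose $s$ has one leaving arc $a_0$ and no entering arc. Given a relaxed flow $f$, in $O(m\log m)$ time one can find a flow $f'\le f$ with $f'_{a_0}=f_{a_0}$ that is a sum of flows on augmented paths.*

*Proof.* Start with $g=f$ and $f'=0$. Maintain a forest of arcs with $g_a>0$, directed toward the roots. While $g_{a_0}>0$, let $v$ be the root of the tree containing $s$. Since $g$ is a relaxed flow, some arc with $g_a>0$ leaves $v$. If it enters another tree, add it to the forest. Otherwise it closes a cycle.

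If the cycle is lossy, move as much flow as possible on the resulting augmented path from $g$ to $f'$. If it is not, withdraw as much as possible from $g$ once around the cycle, starting at $v$. This does not decrease any $\mathrm{net}$ value. In both cases $g$ stays relaxed and some arc empties. Remove the empty arcs.

There are $O(m)$ steps, which we implement with dynamic trees [ST83]. Each stored path keeps its multiplier, the largest amount that can be withdrawn starting at its first vertex, and the pending changes to $g$ and $f'$. These fields take constant time to maintain under concatenation and splitting. □

Attaching a new source if necessary, the lemma shows that vertices unable to reach a lossy cycle are never needed. We delete them, separately for each commodity.

## 3 The Dual Variables and Central Potentials

Give every arc a length $\ell_a>0$, which serves as its GSP cost. Here and in §5, loops may have multiplier zero. Define the reduced lengths and the dual region by

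$$r_a(\pi)=\ell_a+\mu_a\pi_w-\pi_v,\qquad \Pi=\{\pi\ge0: r_a(\pi)\ge0\text{ for all }a\}.$$

Every vertex reaches a lossy cycle, so $\Pi$ is bounded. It is closed under coordinatewise maximum and thus has a greatest element $\pi^*$. By duality, $\pi^*_s$ is the GSP optimum for source $s$. Every vertex has a leaving arc that is *tight*, meaning $r_a(\pi^*)=0$, since otherwise its potential could increase. Hence $\pi^*\ge\min_a\ell_a$.

A *$K$-estimate* is a vector $\pi\in\Pi$ with $\pi\ge\pi^*/K$. *Relabelling* by a vector $q>0$ replaces $\pi_v,\ell_a,\mu_a$ by $\pi_v/q_v,\ \ell_a/q_v,\ \mu_aq_w/q_v$. It divides $r_a$ by $q_v$ and preserves estimates.

An estimate makes every potential nearly as large as possible. We need the same for every reduced length. The construction resembles the rough balancing of Orlin and Végh [OV21].

**LEMMA 3.1.** *Given a $K$-estimate, let $K'=64n^2K$. In $O(m\log m)$ time one can find $\pi^c>0$ such that $r_a(\pi^c)\ge\ell_a/2$ for all $a$, and every $\pi\in\Pi$ satisfies $\pi\le K'\pi^c$ and $r_a(\pi)\le K'r_a(\pi^c)$.*

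*Proof.* Relabel by half the estimate, so that $2\cdot\mathbf1\in\Pi\subseteq[0,2K]^V$. Write $r_a=r_a(\mathbf1)$. Then $r_a\ge\ell_a/2$ and $|\mu_a-1|=|r_a-\ell_a|\le r_a$. For $\pi\in\Pi$,

$$|r_a(\pi)-(\pi_w-\pi_v)|=|\ell_a+(\mu_a-1)\pi_w|\le4Kr_a .$$

In particular, $\pi_v-\pi_w\le4Kr_a$.

Let $b(v,w)$ be the least $\theta\ge0$ for which $v$ and $w$ are strongly connected by arcs with $r_a\le\theta$, capped at one. Write $b_a=b(v,w)$. If $b_a<1$, sum the last inequality along a path from $w$ to $v$. If $b_a=1$, use $\pi\le2K$. Either way $\pi_w-\pi_v\le4Knb_a$, so

$$r_a(\pi)\le4Kn(r_a+b_a).\tag{3.1}$$

The strong components for thresholds below one, together with $V$, form a tree under inclusion. It can be built in $O(m\log m)$ time [Tar83]. At a node formed at threshold $\theta$, the arcs with $r_a<\theta$ joining different children form an acyclic graph. Order the children topologically. This orders $V$.

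Put $z=0$ at the first vertex, and increase $z$ by $b(v,v')/(8n)$ between consecutive vertices $v,v'$. Then $0\le z\le1/8$ and $|z_w-z_v|\le b_a/8$. If $r_a<b_a$, then $v$ precedes $w$ and $z_w-z_v\ge b_a/(8n)$. Whether or not $r_a<b_a$, it follows that

$$r_a(\mathbf1+z)\ge\tfrac78r_a+z_w-z_v\ge\frac{r_a+b_a}{8n}.$$

Take $\pi^c=(\mathbf1+z)/2$. Since $r_a(\pi^c)=(\ell_a+r_a(\mathbf1+z))/2$, the claims follow from (3.1). □

A *link* is a linear form $t(x)=\alpha x_v-\beta x_w$ with $\alpha,\beta\ge0$ and $|\alpha-\beta|\le1$. We allow $v=w$ and place no bound on $\alpha$. The negative of a link is a link, with $v$ and $w$ exchanged. A *link system* is a family of $M$ links $t_e$ that includes $t_v(x)=-x_v$ for each vertex. Its norm is $\|x\|=\max_e|t_e(x)|$.

The *central system* consists of the vertex links and the forms

$$t_a(x)=\frac{\pi^c_vx_v-\mu_a\pi^c_wx_w}{r_a(\pi^c)}.$$

These are links because $\alpha-\beta=\ell_a/r_a(\pi^c)-1\in[-1,1]$. With products of vectors taken coordinatewise, $\pi^c(\mathbf1+x)\in\Pi$ exactly when every $t_e(x)\le1$. In that case Lemma 3.1 gives $1-t_e(x)\le K'$. By homogeneity,

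$$\|x\|\le K'\max_et_e(x)\qquad\text{for all }x.\tag{3.2}$$

## 4 The Minimization Subroutine

This section proves the following lemma.

**LEMMA 4.1.** *Given a link system, let $\Phi(x)=\sum_e\phi_e(t_e(x))$, where each $\phi_e:\mathbf R\to\mathbf R$ is convex, $N$-Lipschitz, and evaluable in constant time. Suppose $N\ge1$ and $\Phi(x)\le\Phi(0)$ implies $\|x\|\le N$. For $0<\zeta<1$, one can find $x$ with $\Phi(x)\le\min\{\Phi(0),\min\Phi+\zeta\}$ in $M^{1+o(1)}\log^{O(1)}(MN/\zeta)$ time.*

We twice use a simple interpolation. Let $\psi$ be convex and 1-Lipschitz with $\psi(0)=0$. For an integer $p$, let $\hat\psi$ interpolate $\psi$ linearly at the points $\pm2^{-j}$, $0\le j\le p$, and continue with slopes $\pm1$ beyond $\pm1$. Then

$$\hat\psi\ge\psi,\qquad\hat\psi(t)\ge|t|-2,\qquad\hat\psi(t/2)\le\psi(t)/2+2^{1-p}\ \text{ for }|t|\le1.\tag{4.1}$$

For the last inequality, use the monotonicity of $\psi(t)/t$ when $|t/2|\ge2^{-p}$, and the Lipschitz bound otherwise. The function $\hat\psi$ is the sum of a constant in $[0,2^{-p}]$, a term $gt$ with $|g|\le1$, and $O(p)$ *hinges* $\kappa(\pm t-c)^+$. Here $0<c\le1$, and the weights $\kappa\ge0$ sum to two.

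### 4.1 Differences at Many Scales

We use the following theorem [BCK+23]: an ordinary minimum-cost flow with $m$ arcs and $p$-bit integer data can be found deterministically in $m^{1+o(1)}p^2$ time. Optimal potentials are distances in the residual graph, and one more such computation finds them.

The next lemma handles data of unbounded range. It contracts small scales and drops large ones, as is done for shortest paths in [KS92].

**LEMMA 4.2.** *Each of the $M$ edges $e=(v,w)$ of a connected graph has a scale $\lambda_e>0$ and a convex 1-Lipschitz function $\psi_e$ on $[-1,1]$ with $\psi_e(0)=0$. Let $\tau_e(\delta)=(\delta_v-\delta_w)/\lambda_e$ and $Q(\delta)=\sum_e\psi_e(\tau_e(\delta))$. Call $\delta$ admissible if all $|\tau_e(\delta)|\le1$. With $M^{1+o(1)}\log^{O(1)}(M/\zeta)$ operations and evaluations, one can find an admissible $\delta$ such that $Q(\delta)\le Q(\delta^*)/6+\zeta$ for every admissible $\delta^*$.*

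*Proof.* Let $\Lambda=2^p$ be a sufficiently large constant multiple of $M^2/\zeta$.

First suppose the scales lie in $[1,\Lambda^2]$. Replace each $\psi_e$ by $\hat\psi_e$, written as a function of $\delta_v-\delta_w$. Round its coefficients, its breakpoints, and the bound $\lambda_e$ down to multiples of $\Lambda^{-4}$. Each function changes by $O(1/\Lambda)$, and $\delta^*/2$ remains admissible.

The resulting program is dual to a minimum-cost flow problem with $O(p)$-bit data. Linear terms give supplies, hinges give capacitated arcs, and the bounds give uncapacitated arcs. By (4.1), its solution satisfies

$$Q(\delta)\le Q(\delta^*)/2+O(M/\Lambda).\tag{4.2}$$

In general, let $L_1$ be the least scale, and let $L_{j+1}$ be the least scale that is at least $\Lambda L_j$. Form *window $j$* by contracting edges of scale below $L_j$, deleting edges of scale at least $\Lambda^2L_j$, and dropping isolated vertices. Join each remaining vertex to a new root by an edge with scale $M\Lambda L_j$ and function zero. Each original edge lies in at most two windows, so the windows have total size $O(M)$.

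After division by $L_j$, the first case applies to window $j$. Let $Q_j$ be its objective and $\delta^j$ its solution, taken to be zero at the root and at dropped vertices. Return $\delta=\frac13\sum_j\delta^j$, computed in one pass down the contraction tree.

Fix an edge $e$. Windows that contract it contribute nothing to $\tau_e$. Since $|\delta^j|\le M\Lambda L_j$, windows that delete it contribute at most $4M/\Lambda$ in total. Thus $\delta$ is admissible, and convexity gives

$$Q(\delta)\le\tfrac13\sum_jQ_j(\delta^j)+O(M^2/\Lambda).$$

Now write $\delta^*$, up to a constant, as a positive combination of the indicators of at most $M$ nested level sets. On any edge all these terms have the same sign. So the coefficient of a set is at most the least scale crossing it. Assign the set to window $j$ if this scale is in $[L_j,\Lambda L_j)$. The sum $\delta^{*j}$ of the terms assigned to window $j$ is admissible there.

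Convexity and $\psi_e(0)=0$ give $\psi_e(s)+\psi_e(t)\le\psi_e(s+t)$ when $s$ and $t$ have the same sign. Therefore $\sum_jQ_j(\delta^{*j})\le Q(\delta^*)+O(M^2/\Lambda)$. Applying (4.2) in each window finishes the proof. □

### 4.2 Moving in One Direction

Fix a link system, an integer $p\ge\max\{4,\log_2M\}$, and convex 1-Lipschitz functions $\psi_e$ on $\mathbf R$ with $\psi_e(0)=0$. Put $\Psi(x)=\sum_e\psi_e(t_e(x))$, and define $\hat\Psi$ likewise. A link is not a difference of coordinates, so Lemma 4.2 does not apply to $\hat\Psi$. We bend each hinge so that its curvature pays for the discrepancy.

Let $h(z)=z^p/(1+z)^{p-1}$ for $z>0$, and $h(z)=0$ otherwise. Put $q(z)=zh'(z)-h(z)$. For $z>0$, differentiation gives $0<h'<1$ and

$$h''(z)=\frac{p(p-1)z^{p-2}}{(1+z)^{p+1}},\qquad q(z)=(p-1)\Big(\frac z{1+z}\Big)^p,\qquad z^2h''(z)\le p\,q(z).\tag{4.3}$$

Bernoulli's inequality and $h(1)=2^{1-p}$ give $(z-p)^+\le h(z)\le(z-1)^++2^{1-p}$. The function $\sigma(t,b)=b\,h(t/b)$ is convex for $b>0$. Its partial derivatives are $h'(t/b)$ and $-q(t/b)$.

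For $z\ge0$, let

$$\omega(z)=1+\frac1{3p}\sum_{i=-2p}^{p-1}\frac z{z+2^i}.$$

This function is increasing and concave, with values in $[1,2]$. We have $-z^2\omega''(z)\le1/3$ everywhere. On $[4^{-p},2^p]$, the term with $2^i\le z\le2^{i+1}$ gives $-z^2\omega''(z)\ge1/(12p)$.

Define $H(x)$ for $x\ge0$ from $\hat\Psi$ as follows. Drop the constants. Then replace each hinge $\kappa(t(x)-c)^+$, where $t=\alpha x_v-\beta x_w$ is one of $\pm t_e$, by

$$\kappa\,\sigma\big(t(x),\,c\,\omega(x_w)\big).$$

This term is convex, since $\sigma$ is convex and nonincreasing in $b$ while $\omega$ is concave. If $v\ne w$, its derivative in $x_v$ is nonincreasing in $x_w$. So $H$ is also *submodular*: $H(x\wedge y)+H(x\vee y)\le H(x)+H(y)$, where $\wedge$ and $\vee$ are coordinatewise minimum and maximum.

The bounds on $h$ and $\omega$ give

$$2p\,\hat\Psi(x/2p)-2pM2^{-p}\le H(x)\le\hat\Psi(x)+8M2^{-p}.\tag{4.4}$$

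Hence $H(\mathbf1)\le2M$ and, by (4.1), $H(x)\ge\|x\|-5pM$. With $R=6pM$,

$$H(x)\ge H(\mathbf1)+\|x\|-R.\tag{4.5}$$

We minimize $H$ over a descending sequence of boxes, in the spirit of box-constrained methods [CMTV17]. Within a box we use iterative refinement [AKPS19].

**LEMMA 4.3.** *Suppose $\bar x\in[4^{1-p},2^{p-1}]^V$ and $H(\bar x)\le H(\mathbf1)$. Let*

$$P(x)=4R\sum_v\mathrm{dist}\big(x_v/\bar x_v,[\tfrac12,1]\big),\qquad F=H+P.$$

*In $M^{1+o(1)}p^{O(1)}$ time one can find $x$ with $F(x)\le F(\bar x)$, $F(x)\le\min F+2^{-p}$, and $\bar x/4\le x\le5\bar x/4$.*

*Proof.* By (4.5), every $x\ge0$ with $F(x)\le F(\bar x)$ has $\|x\|\le R$ and $P(x)\le R$. It therefore lies between $\bar x/4$ and $5\bar x/4$. Let $x$ be such a point, initially $\bar x$. Write a minimizer as $x^*=x(\mathbf1+\delta^*)$, so that $-4/5\le\delta^*\le4$.

*Expanding a hinge.* For one hinge put $t_0=t(x)$, $b=c\,\omega(x_w)$, $z=t_0/b$, and $q=q(z)$. Let

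$$D(t',b')=\sigma(t_0+t',b+b')-\sigma(t_0,b)-h'(z)t'+qb'.$$

This is a convex function. Moving to $x(\mathbf1+\delta)$ changes the arguments of $\sigma$ by $X+Y$, where

$$X=\big(\alpha x_v(\delta_v-\delta_w),\,0\big),\qquad Y=\big(t_0\delta_w,\ c\,\omega(x_w(1+\delta_w))-b\big).$$

Let $E_w(s)=\omega(x_w)+\omega'(x_w)x_ws-\omega(x_w(1+s))$, and let $L(\delta)$ be the derivative of $H$ at $x$ in direction $x\delta$. Then

$$H(x(\mathbf1+\delta))-H(x)=L(\delta)+\sum_{\text{hinges}}\kappa\,[D(X+Y)+qc\,E_w(\delta_w)].\tag{4.6}$$

The bounds on $\omega''$ give $E_w(s)\le s^2$ for $|s|\le1/2$, and $E_w(\delta_w^*)\ge(\delta_w^*)^2/(600p)$.

We claim that, for real $s$,

$$D(sY)\le30\,pqc\,s^2\delta_w^2\qquad\text{if }\ \xi:=|s\delta_w|\le1/(4p).\tag{4.7}$$

Since $\omega$ is positive, increasing, and concave, the second coordinate of $Y$ has absolute value at most $b|\delta_w|$. So $(t_0,b)+sY=(t_0(1+\xi_1),b(1+\xi_2))$ with $|\xi_1|,|\xi_2|\le\xi$. The ratio $\rho=(1+\xi_1)/(1+\xi_2)$ satisfies $|\rho-1|\le3\xi\le1/p$, and

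$$D(sY)=b(1+\xi_2)\,[h(\rho z)-h(z)-h'(z)(\rho z-z)].$$

This vanishes if $z\le0$. Otherwise, (4.3) shows that $h''\le3h''(z)$ between $z$ and $\rho z$. The bracket is then at most $\frac{27}2pq\xi^2$. As $b\le2c$ and $\xi_2\le1/16$, the claim follows.

*An upper model.* Define

$$Q(\delta)=L(\delta)+\sum_{\text{hinges}}\kappa\,\big[\tfrac12D(2X)+61\,pqc\,\delta_w^2\big]+P(x(\mathbf1+\delta))-P(x).$$

Convexity gives $D(X+Y)\le\frac12D(2X)+\frac12D(2Y)$. By (4.6) and (4.7),

$$F(x(\mathbf1+\delta))-F(x)\le Q(\delta)\qquad\text{if all }|\delta_w|\le1/(8p).\tag{4.8}$$

*The model has a good point.* Let $\theta=10^{-5}p^{-2}$, and evaluate $X$ and $Y$ at $\delta^*$. The point $2\theta X$ is a convex combination of $X+Y$ and $-\frac{2\theta}{1-2\theta}Y$, with weights $2\theta$ and $1-2\theta$. So (4.7) gives

$$\tfrac12D(2\theta X)\le\theta D(X+Y)+61\,pqc\,(\theta\delta^*_w)^2.$$

Also $122\,p(\theta\delta_w^*)^2\le\theta E_w(\delta_w^*)$. Using (4.6) and the convexity of $P$, we obtain

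$$Q(\theta\delta^*)\le\theta\,(F(x^*)-F(x)).\tag{4.9}$$

*Solving the model.* Add a root with $\delta=0$, joined to every vertex by an edge of scale $1/(8p)$. For each link $t_e=\alpha x_v-\beta x_w$ with $v\ne w$, add an edge of scale $4^pR/(1+\alpha)$. Since

$$|\alpha x_v(\delta_v^*-\delta_w^*)|=|t_e(x^*)-t_e(x)(1+\delta_w^*)|\le6R$$

and $x_v\ge4^{-p}$, the point $\theta\delta^*$ is admissible.

Split $L$ term by term using $t(x\delta)=\alpha x_v(\delta_v-\delta_w)+t_0\delta_w$. Then $Q$ is a sum of convex functions on these edges, each vanishing at zero. Each is $2^{O(p)}$-Lipschitz in its scaled variable. Indeed, $D$ is 1-Lipschitz in its first argument, the edge's scale times $\alpha x_v$ or $\beta x_w$ is at most $8^pR$, and we have $|t_0|\le R$, $q\le p$, and $x_w\omega'(x_w)\le2$.

Apply Lemma 4.2 after dividing by this Lipschitz bound, with additive error $\theta2^{-p}/12$ in $Q$. Accept the step if it lowers $F$. By (4.8) and (4.9), the gap $F(x)-F(x^*)$ shrinks by a factor $1-\theta/6$, up to that error. The gap starts at most $R$, so $O(p^3)$ steps suffice. □

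**LEMMA 4.4.** *In $M^{1+o(1)}p^{O(1)}$ time one can find $x$ such that $\Psi(x)\le\Psi(y)/(4p)+O(M2^{-p})$ for all $y\ge0$ with $\|y\|\le1$.*

*Proof.* Let $x^0=\mathbf1$. For $0\le j<p$, obtain $x^{j+1}$ from Lemma 4.3 with $\bar x=x^j$. Its hypotheses hold by induction. For the analysis, put $y^0=y/2$ and $y^{j+1}=y^j\wedge x^{j+1}$, so that $0\le y^j\le x^j$.

In step $j$, we have $P(y^j\vee x^{j+1})\le P(x^{j+1})$ because $y^j\le x^j$. Hence $H(x^{j+1})\le H(y^j\vee x^{j+1})+2^{-p}$. Submodularity now gives

$$H(y^{j+1})\le H(y^j)+2^{-p}.$$

Next, $P$ vanishes at $(x^j+y^j)/2$, so

$$H(x^{j+1})\le\tfrac12H(x^j)+\tfrac12H(y^j)+2^{-p}.$$

Together with (4.5), these inequalities yield $H(x^p)\le H(y/2)+(R+p+2)2^{-p}$. By (4.1) and (4.4), $H(y/2)\le\Psi(y)/2+10M2^{-p}$ and $\Psi(x^p/2p)\le H(x^p)/(2p)+M2^{-p}$. Return $x^p/2p$. □

### 4.3 Moving in Both Directions

We try upward and downward moves separately, as in convex tension algorithms [KS09].

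*Proof of Lemma 4.1.* For any link $t$, the numbers $t(x\wedge y)$ and $t(x\vee y)$ lie between $t(x)$ and $t(y)$ and have the same sum as those two. So a convex function of a link is submodular.

Let $x$ be the current point, initially zero, and let $x^*$ minimize $\Phi$. Put $d=(x^*-x)/(2N)$ and $\Psi(y)=(\Phi(x+2Ny)-\Phi(x))/(2N^2)$. Both $d\vee0$ and $d\wedge0$ have norm at most one, and

$$\Psi(d\vee0)+\Psi(d\wedge0)\le\Psi(d).$$

Apply Lemma 4.4 to $\Psi(y)$ and to $\Psi(-y)$, and take the better move if it lowers $\Phi$. The gap shrinks by a factor $1-1/(8p)$, up to an error $O(MN^22^{-p})$. It starts at most $MN^2$. With $p$ a sufficiently large multiple of $\log(2MN/\zeta)$, $O(p^2)$ moves suffice. □

## 5 Scaling Search for the Optimal Potentials

We first show that a rough estimate can be sharpened.

**LEMMA 5.1.** *A $K$-estimate can be turned into a $(1+\epsilon)$-estimate in $m^{1+o(1)}\log^{O(1)}(mK/\epsilon)$ time.*

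*Proof.* In the central system, let $\eta=\epsilon/(6nK')$ and

$$\Phi(x)=-\sum_vx_v+nK'\,\frac{1+\eta}\eta\sum_e(t_e(x)-1)^+.$$

By (3.2), $\Phi(x)\le0$ implies $\max_et_e(x)\le1+\eta$ and $\|x\|\le2K'$. Use Lemma 4.1 to minimize $\Phi$ within $\eta$, and put $x'=x/(1+\eta)$. Then $\pi^c(\mathbf1+x')\in\Pi$.

Write $\pi^*=\pi^c(\mathbf1+x^*)$. We have $x'\le x^*$ and $\sum_v(x_v^*-x_v')\le\eta+2nK'\eta\le\epsilon/2$. Since $\pi^c\le\pi^*$, it follows that $\pi^c(\mathbf1+x')\ge(1-\epsilon/2)\pi^*$. □

Cycles whose multipliers are very close to one need an exact test. Hair, Li, Li, and Zhang [HLLZ26] give a Las Vegas algorithm for shortest paths with arbitrary real lengths that runs in $m^{1+o(1)}$ time with high probability. Applied to the logarithms of positive arc factors, it finds paths of minimum product.

It also detects a cycle of product below one. Run it from an added root with a time limit, check its answer, and report that such a cycle exists if logarithmically many runs all fail. These calls are our only use of randomness and of logarithms of data in this section.

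**LEMMA 5.2.** *Let $\eta=1/(16n^2)$, and let $L\ge2$ be an integer. Suppose $\pi^*\le4$, and every arc satisfies $\ell_a\ge2^{-L}$ and $(1+\eta)^3(\ell_a/\eta+\mu_a)\ge1$. Then an $8n\eta^{-2}$-estimate can be found with high probability in $m^{1+o(1)}\log^{O(1)}L$ time.*

*Proof.* Call an arc *short* if $\ell_a\le\eta^2$. A short arc has $\mu_a\ge1-4\eta$, so the multipliers of at most $n$ short arcs have product at least $1-1/(4n)\ge3/4$. Call a short arc *flat* if $\mu_a\le1+1/n$. A simple lossy cycle of short arcs contains only flat arcs, since $(1+1/n)(1-1/(4n))>1$.

Let $G_\theta$ consist of the flat arcs with $\ell_a\le\theta$. A strong component of $G_\theta$ *absorbs* if it contains a cycle with $\prod(\mu_a+\ell_a/\theta)<1$. A vertex in an absorbing component remains in one as $\theta$ grows. Let $\theta_v$ be the least $\theta\in\{1,\frac12,\dots,2^{-L}\}$ at which the component of $v$ absorbs, or one if there is none.

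We find all $\theta_v$ by a simultaneous binary search. Test the components at the middle threshold. For lower thresholds, recurse inside the absorbing components. For higher thresholds, contract each absorbing component to a marked vertex and recurse, counting any component with a marked vertex as absorbing. Each arc enters at most one recursive call. So there are $O(\log L)$ levels, each of total size $O(m)$.

With Dijkstra's algorithm, compute the greatest vector $y$ satisfying $y_v\le\theta_v$ and

$$y_v\le\ell_a+\max\{1,\mu_a\}\,y_w\qquad\text{for all short arcs }a.$$

We claim that

$$\eta^2y/2\le\pi^*\le4ny.\tag{5.1}$$

For the upper bound, consider a cycle that makes a component absorb at $\theta$. Some vertex on it has $\pi^*<\theta$. Otherwise we could multiply the inequalities $\pi^*_v\le(\mu_a+\ell_a/\theta)\pi^*_w$ around the cycle and reach a contradiction. Following a simple path in $G_\theta$ to that vertex gives $\pi^*\le4n\theta$ throughout the component. With $\pi^*\le4$, this shows $\pi^*_v\le4n\theta_v$ for all $v$. Thus $\pi^*/(4n)$ satisfies the constraints defining $y$.

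For the lower bound, choose one tight arc leaving each vertex. Follow these arcs from $v$ to the first vertex $v'$ whose chosen arc is not short or that lies on a cycle of chosen short arcs.

In the first case, $\pi^*_{v'}>\eta^2\ge\eta^2\theta_{v'}$. In the second, the cycle has $\prod(\mu_a+\ell_a/\pi^*_w)=1$, so it is lossy and its arcs are flat. All potentials and lengths on it are at most $\frac43\pi^*_{v'}$. Its component therefore absorbs whenever $\theta\ge2\pi^*_{v'}$, and so $\theta_{v'}\le4\pi^*_{v'}$.

In both cases $\theta_{v'}\le\eta^{-2}\pi^*_{v'}$. On the tight path from $v$ to $v'$, replacing $\mu_a$ by $\max\{1,\mu_a\}$ increases each prefix product by a factor of at most $4/3$. Hence $y_v\le\frac43\eta^{-2}\pi^*_v$, proving (5.1).

It remains to obtain a feasible vector. Put $y'=\eta^2y/2$ and $K=8n\eta^{-2}$. By (5.1), $\pi^*$ satisfies the system

$$x\le Ky',\qquad x_v\le(\mu_a+\ell_a/y'_w)\,x_w\quad\text{for all }a.$$

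One minimum-product computation finds its greatest solution $x\ge\pi^*$. This solution has $x_v\le\mu_ax_w+K\ell_a$, so $x/K$ is a $K$-estimate. □

Our algorithm takes repeated square roots of the data and then undoes them one at a time. The rounding is that of gain scaling [TW98].

**LEMMA 5.3.** *Under the assumptions of Theorem 1.2, a $(1+\epsilon)$-estimate can be found with high probability in $\hat O(m)(\log\log B)^{O(1)}$ time.*

*Proof.* Test each strong component for a lossy cycle, and delete the vertices that reach none. A simple lossy cycle has multiplier at most $1-B^{-n}$, so $\pi^*\le nB^{2n+1}$. Give every vertex a loop with this length and multiplier zero. This leaves $\Pi$ unchanged.

Let $\eta=1/(16n^2)$ and $\rho=1+\eta$. Level zero is this network. At level $j\ge1$, replace every nonzero length or multiplier $z=z^{(0)}$ by

$$z^{(j)}=\rho^{\lceil2^{-j}\log_\rho z\rceil}.$$

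These numbers can be found by repeated squaring and binary search, and they satisfy

$$z^{(j)}\le(z^{(j+1)})^2\le\rho^2z^{(j)}.$$

At some level $J=O(\log n+\log\log B)$, all nonzero data lie in $\{1,\rho\}$. Because of the added loops, $\mathbf1$ is a 2-estimate there.

Suppose $x$ is a 2-estimate at level $j+1$, and put $q=x^2$. Let $\ell,\mu,\pi^*$ refer to level $j$. Since $\sqrt{\ell_a+\mu_a\pi_w^*}\le\sqrt{\ell_a}+\sqrt{\mu_a}\sqrt{\pi_w^*}$, the vector $\sqrt{\pi^*}$ is feasible at level $j+1$. Thus $\pi^*\le4q$. Also, by Cauchy–Schwarz,

$$q_v\le\big(\ell_a^{(j+1)}+\mu_a^{(j+1)}x_w\big)^2\le\rho^3(\ell_a/\eta+\mu_aq_w).$$

After relabelling by $q$, Lemma 5.2 applies with $L=O(n\log B)$. Lemma 5.1 then gives a 2-estimate at level $j$. Descend through all $J$ levels, and finish with Lemma 5.1 at accuracy $\epsilon$. □

## 6 Generalized Flow Approximation Schemes

Capacities enter through the lengths $\ell_a=1/u_a$. One estimate for these lengths lets us optimize any number of linear objectives.

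**LEMMA 6.1.** *Suppose a $K$-estimate for $\ell_a=1/u_a$ is given, together with $\gamma\in[-1,1]^A$ and $\kappa\in[0,1]^A$. Consider the relaxed flows with $f\le u$ and $\sum_a\kappa_af_a/u_a\le1$. One can find such a relaxed flow that maximizes $\sum_a\gamma_af_a/u_a$ within $\zeta$ in $m^{1+o(1)}\log^{O(1)}(mK/\zeta)$ time.*

*Proof.* First omit the constraint involving $\kappa$. Use the central system, which has $M=m+n$ links. Put $y_a=r_a(\pi^c)f_a$ and $y_v=\pi^c_v\,\mathrm{net}_v(f)$. The equations defining the $y_v$ say exactly that $\sum_ey_et_e$ is the zero form. Moreover, $\sum_ey_e=\sum_a\ell_af_a\le M$. So our problem is

$$\max\Big\{\sum_eg_ey_e:\ \sum_ey_et_e=0,\ \ 0\le y_e\le\bar y_e\Big\},$$

where $\bar y_a=\min\{r_a(\pi^c)/\ell_a,M\}$, $\bar y_v=M$, $g_a=\gamma_a\ell_a/r_a(\pi^c)$, and $g_v=0$. Note that $\bar y_e\ge1/2$ and $|g_e|\le2$.

*A smooth dual.* For $0<\eta\le1/(8MK')$, define

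$$\phi_e(t)=\max\{(g_e+t)y-\eta y^2/2:\ \eta\le y\le\bar y_e-\eta\}.$$

Its derivative is the maximizing $y$ and is $1/\eta$-Lipschitz. Taking $y=1/4$ gives $\phi_e(t)\ge t/4-1$, and taking $y=\eta$ gives $\phi_e(t)\ge-\eta|t|-1$. Use the first bound for the largest link and the second for the others. By (3.2), $\Phi(x)\ge\|x\|/(8K')-M$. Since $\Phi(0)\le2M^2$, Lemma 4.1 applies with $N=24K'M^2$.

Let $\xi=\eta/(2n)$, and find $x$ minimizing $\Phi$ within $\eta\xi^2/(2M)$. Put $y_e=\phi_e'(t_e(x))$ and $D=\sum_ey_et_e$. For every $d$,

$$\Phi(x+d)\le\Phi(x)+D(d)+M\|d\|^2/(2\eta).$$

Near-optimality of $x$ therefore implies $|D(d)|\le\xi\|d\|$ for all $d$.

*Exact feasibility.* Write $t_a=\alpha_ax_v-\beta_ax_w$. Ignoring directions, take a maximum spanning forest of the arcs with $\alpha_a\ge1$, weighted by $\alpha_a$, and root its trees. If $T$ is a whole tree, then $\|\mathbf1_T\|\le2$. If $T_a$ is the subtree below a forest arc $a$, the cut property gives $\|\mathbf1_{T_a}\|\le\alpha_a+1\le2\alpha_a$. Now

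$$D(d)=\sum_TD(\mathbf1_T)\,d_{\mathrm{root}(T)}+\sum_{a\text{ in forest}}\pm D(\mathbf1_{T_a})(d_v-d_w).$$

Substitute $d_v-d_w=(t_a(d)+(\alpha_a-\beta_a)t_w(d))/\alpha_a$, and express each root coordinate by its vertex link. Each of the $n$ terms contributes at most $2\xi$ to the coefficient of any link. Subtree sums thus give $D=\sum_e\Delta_et_e$ with $|\Delta_e|\le\eta$. Hence $y'=y-\Delta$ is exactly feasible.

*Optimality.* Let $y^*$ be optimal. Clipping $y_e^*$ to $[\eta,\bar y_e-\eta]$ moves it by at most $\eta$. The definition of $y_e$ therefore gives

$$(g_e+t_e(x))(y_e^*-y_e')\le\eta\,\big(M^2/2+2(N+2)\big).$$

Sum over $e$. The terms with $t_e(x)$ cancel because both vectors are feasible. A choice $\eta=(\zeta/(mK))^{O(1)}$ makes the loss at most $\zeta$.

*The side constraint.* Let $U(f)$ be the objective and $C(f)=\sum_a\kappa_af_a/u_a\in[0,m]$. Use the method above, after scaling, to find $f^\lambda$ maximizing $U-\lambda C$ within $\zeta/2$. If $C(f^0)\le1$, return $f^0$. Comparison with the zero flow shows that $C(f^{m+1})\le1$.

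Otherwise, bisect to find $\lambda<\lambda'\le\lambda+\zeta/(2m)$ with $C(f^\lambda)>1\ge C(f^{\lambda'})$. Both vectors maximize $U-\lambda C$ within $\zeta$. Their convex combination with $C=1$ is therefore within $\zeta$ of the constrained optimum. □

### 6.1 Maximum Flow and Concurrent Flow

*Proof of Theorem 1.1.* If $\Gamma=0$, delete each commodity's arcs of positive cost and drop the cost bound. An absent bound is treated as $\Gamma=\infty$. Put $\bar u_{ia}=\min\{u_{ia},\Gamma/c_{ia}\}$. Every feasible solution has $f_i\le\bar u_i$.

For each commodity, compute a $K$-estimate for the lengths $1/\bar u_{ia}$. These are the only GSP computations, and any $K=m^{O(1)}$ will do. If a source reaches no lossy cycle, drop its commodity in the maximum flow problem, or return zero in the concurrent problem.

Let $\pi_i^*$ be the GSP optimum at $s_i$. An optimal GSP flow scaled to value $1/\pi_i^*$ has $\sum_af_a/\bar u_{ia}=1$, so it is feasible by itself. Conversely, any flow with $f\le\bar u_i$ has value at most $m/\pi_i^*$. So the maximum flow optimum lies in $[1,km]\cdot\max_i1/\pi_i^*$, and the concurrent optimum lies in $[1/k,m]\cdot\min_i1/(d_i\pi_i^*)$. The estimates determine either optimum within a factor $kmK$.

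Give each commodity a new source, joined to $s_i$ by an arc of multiplier one and cost zero. Whatever this arc's capacity, the estimate extends to the new source by giving the arc reduced length zero.

If $k=1$, let this capacity be our upper bound on the flow value. Maximize the flow on the new arc by Lemma 6.1 with $\zeta=\epsilon/(mK)$, and apply Lemma 2.1.

For $k>1$, we use round-robin multiplicative weights, following [Rad97, GK98]. See [Kol26] for such a method for ordinary maximum multicommodity flow. Assume $\epsilon\le1/10$. Given a guess $\lambda$, let the new arcs have capacity $\lambda$ for maximum flow and $\lambda d_i$ for concurrent flow. Let $\nu(f_i)\in[0,1]$ be the fraction of this capacity used.

The *resources* are the original arcs and the cost bound. A relaxed flow $f_i\le\bar u_i$ that obeys the cost bound has a vector $\rho(f_i)\in[0,1]^{m+1}$ of relative loads. Keep a weight $w_j$ for each resource and a dummy weight $w_0$, all initially one. Run $T=\lceil\epsilon^{-2}\ln(m+2)\rceil$ rounds of the following steps.

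1. Let $Z$ be the total weight, including $w_0$. Put $W=Z$ for maximum flow and $W=Z/\epsilon$ for concurrent flow.
2. For each $i$ in turn, choose such a relaxed flow $f_i$ maximizing $W\nu(f_i)-w\cdot\rho(f_i)$ within $\epsilon Z/k$. Then multiply each resource weight $w_j$ by $1+\epsilon\rho_j(f_i)$.
3. Multiply $w_0$ by $1+\epsilon$.

Comparison with the zero flow gives $w\cdot\rho(f_i)\le W+\epsilon Z/k$. So the total weight stays below $(k+2)Z$ within a round, and each use of Lemma 6.1 takes $\hat O(m)$ time.

Average the rounds, and let $\chi$ be the larger of one and the greatest average load. The average divided by $\chi$ obeys all resource constraints.

Suppose $\lambda$ is at most the optimum. There is then a feasible $f^*$ with $\sum_i\nu(f_i^*)=1$ for maximum flow, or with all $\nu(f_i^*)=1$ for concurrent flow. Let $Z'$ be the total weight at the end of a round. Weights only increase and $\sum_i\rho(f_i^*)\le\mathbf1$, so

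$$\frac{Z'-Z}\epsilon\le Z'+W\sum_i\big(\nu(f_i)-\nu(f_i^*)\big)+\epsilon Z.$$

Let $\sigma=\sum_i\nu(f_i)$ for maximum flow and $\sigma=1$ for concurrent flow. In both cases,

$$\frac{1-\epsilon}\epsilon\Big(\frac{Z'}Z-1\Big)\le\sigma+\epsilon.\tag{6.1}$$

The final total weight is at least $(1+\epsilon)^{T\chi}$. Sum (6.1) over the rounds, using $Z'/Z-1\ge\ln(Z'/Z)$. The average of $\sigma$ is then at least

$$(1-\epsilon)\big(\chi(1-\epsilon/2)-\epsilon\big)-\epsilon\ge(1-4\epsilon)\chi.$$

For maximum flow, the scaled average thus has value at least $(1-4\epsilon)\lambda$.

For concurrent flow, we get $1/\chi\ge1-4\epsilon$, and (6.1) gives $Z'\le2Z$. Comparing $f_i$ with $f_i^*$ shows that $W(1-\nu(f_i))\le Z'+\epsilon Z\le3Z$. Hence $\nu(f_i)\ge1-3\epsilon$ in every round, and the scaled average has objective at least $(1-7\epsilon)\lambda$.

In either problem, a result below $(1-7\epsilon)\lambda$ proves that $\lambda$ exceeds the optimum. Binary search with $O(\log(km/\epsilon))$ guesses therefore gives relative error $O(\epsilon)$. Apply Lemma 2.1 to each commodity, and rescale $\epsilon$ by a constant.

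Finally, we check that the numbers have polynomial length on rational input. Each rounding keeps only $O(\log(km/\epsilon))$ bits and is done by binary search. Lemma 4.2 returns combinations of its scales with short coefficients. Those scales depend only on the links, not on the iterates. The iterates of §4 are thus sums of products of polylogarithmically many numbers of polynomial length.

Round the objective before each use of Lemma 6.1, so that the length of its output does not depend on earlier calls. The weights are then products of polynomially many numbers of polynomial length. Each step of Lemma 2.1 multiplies a common denominator by one number of polynomial length, determined by a cycle or an augmented path. So the reduction is strongly polynomial. □

*Proof of Theorem 1.2.* Lemma 5.3 gives the values. For the flow, use the case $k=1$ above with $c=\ell$, $u=1/\ell$, and $\Gamma=1$. Its optimum is $1/\pi_s^*$. Solve it with error $\epsilon/2$ and scale the result to value one. □

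### 6.2 Total Times and Problems with Nonnegative Costs

*Proof of Corollary 1.3.* Suppose only loops have multipliers below one. Label each vertex with the least $\ell_a/(1-\mu_a)$ over its lossy loops, or with infinity if it has none. Every other arc has $\ell_a+\mu_a\pi_w>\pi_w$, so Dijkstra's algorithm computes $\pi^*$. This gives the first bound.

For the second, Corollary 1.2 of [Kar22] computes the pointwise maximal solution of the inequalities $\pi_v\le\ell_a+\mu_a\pi_w$, infinite entries included, in strongly polynomial expected time $\tilde O(S)$. The third bound follows from Lemma 5.3.

Now consider a feasible minimum-cost problem with rational data. By the size bound for basic solutions, its optimum is zero or lies in $[2^{-L},2^L]$, where $L=(km)^{O(1)}\log B$. For a trial bound $\Gamma$, approximate the cost-bounded concurrent flow. If the value found is below $1-\epsilon$, then $\Gamma$ is below the optimum. Otherwise, scale each commodity to its exact supply. The capacities and $\Gamma$ are then exceeded by a factor of at most $1/(1-\epsilon)$.

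Test $\Gamma=0$ first. Then binary search for the exponent of $\Gamma$ and for its leading $O(\log(1/\epsilon))$ bits. This takes $O(\log(km/\epsilon)+\log\log B)$ trials. Rescaling $\epsilon$ completes the proof. □
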